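# A SHARP THRESHOLD FOR THE EXISTENCE OF MAXIMUM ENTROPY SPECTRAL ESTIMATES OF COMPLEX GAUSSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension $d\ge3$, a density of maximum Burg entropy with prescribed Fourier coefficients need not exist. We determine when it exists for measured data. The data are $N$ sample covariances, with lags in a dilated symmetric convex body, computed from a cube of $T$ observations of a stationary circular complex Gaussian field with smooth positive spectral density. Both $N$ and $T/N$ tend to infinity. There is a sharp threshold at $T=\kappa^{-1}N\log N$, where $\kappa$ is the value of an extremal problem for band-limited functions and does not depend on the spectral density. Above the threshold the estimate exists with probability tending to one. Below it, with probability tending to one, the estimate does not exist and the extended solution has many point masses. When $T$ is of order $N\log N$ we find the exponent of the singular mass below the threshold and the limiting maximal error above it.

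**Key words.** maximum entropy method, Burg entropy, existence, singular solution, spectral estimation, Gaussian Markov random field, phase transition

**AMS subject classifications.** primary 62M15, 90C25; secondary 60F10, 62M40

## 1. Introduction: Maximum entropy from measured moments.

Burg's method [7] turns a finite list of covariances into a spectral density by maximizing the integral of its logarithm. Let $S=\mathbb R^d/\mathbb Z^d$, let $e_k(s)=\exp(2\pi i\,k\cdot s)$, and let $\Lambda\subset\mathbb Z^d$ be a finite set of lags. The problem is

$$(P)\qquad\begin{aligned}&\text{minimize}&&\int_S-\log x(s)\,ds\\&\text{subject to}&&\int_Sx\,\overline{e_k}\,ds=b_k\quad\text{for }k\in\Lambda,\qquad 0\le x\in L_1(S).\end{aligned}$$

For $d\le2$ it has a solution whenever some positive density fits the data [20], [15]. For $d=3$ it need not, as Nityananda and Narayan observed [16]. Borwein and Lewis [6] explained why: an extended problem, posed over measures, is always solvable, and its solution may have a singular part. Their Integrability Condition characterizes the entropies and domains for which the singular part vanishes for all data. Later work has extended this description [18], or changed the objective so as to exclude singular parts [21].

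These results show that bad data exist. They do not say whether the data obtained in an experiment will be bad. Existence, and convergence as the number of moments grows, are the two properties singled out in [6, §1] as mathematical tests of an entropy. Our aim is to decide both when the $b_k$ are sample covariances of a Gaussian field.

The question also has a statistical form. The dual of $(P)$ maximizes Whittle's likelihood over Gaussian Markov fields with neighbourhood $\Lambda$. If $(P)$ has no solution, the maximizer lies on the boundary of the parameter space. Estimation with fixed $\Lambda$ is classical [14], [11], [13], and fitted models are often found close to that boundary [5]. For growing $\Lambda$ there are Berk's theorem in one dimension [4], which assumes $N^3/T\to0$, and risk bounds for a different estimator in two dimensions [19]. We know of no earlier result on the probability that $(P)$ is solvable as $\Lambda$ grows. The nearest analogue may be the phase transition for the existence of the logistic maximum likelihood estimate [8].

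We take $T$ observations of a circular complex Gaussian field with smooth positive spectral density $f$, and $N=|\Lambda|$ lags, with $N\to\infty$ and $T/N\to\infty$. The extended solution then always converges to $f$ in total variation. Nevertheless, when $d\ge3$, problem $(P)$ is solvable with high probability if $T\ge(\kappa^{-1}+\varepsilon)N\log N$, and unsolvable with high probability if $T\le(\kappa^{-1}-\varepsilon)N\log N$. Thus singular parts need no peak in the spectrum: they occur for white noise, at sample sizes where the method is already consistent. The constant $\kappa$ is the least entropy cost of giving a nonnegative band-limited function a zero. It depends on the shape of $\Lambda$ but not on $f$.

The scale $N\log N$ is familiar from the Erdős–Rényi law for moving averages [9]. The difficulty here is that the estimate at one point depends nonlinearly on the data at all points, through kernels that are not uniformly integrable.

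Section 2 states the results. Section 3 proves nonexistence, by a local stability lemma and a truncated second moment argument of the kind used in detection theory [1]. Section 4 controls the mean of a regularized estimate at every point. It uses Poincaré inequalities in the spirit of stochastic homogenization [10]. Section 5 proves existence, and the last section estimates $\kappa$.

## 2. Preliminaries and main results.

The following assumptions are in force throughout.

**STANDING ASSUMPTIONS.** *We have $d\ge2$, and $\Omega=-\Omega\subset\mathbb R^d$ is a compact convex set of volume one. The lags are $\Lambda=n\Omega\cap\mathbb Z^d$, so $N=|\Lambda|\sim n^d$. The field $(X_t)_{t\in\mathbb Z^d}$ is centred, stationary, and circular complex Gaussian, with spectral density $0<f\in C^\infty(S)$. It is observed on a cube $B$ of $T=L^d$ lattice points, and*
$$b_k=T^{-1}\sum_{t,\,t+k\in B}X_{t+k}\overline{X_t}.$$
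*Limits are taken along a sequence on which*
$$n\to\infty,\qquad\alpha:=T/n^d\to\infty,\qquad T/(N\log N)\to\beta\in[0,\infty].$$

"With high probability" means with probability tending to one. Positive constants $C,c$ may depend on objects already fixed, but not on $n$ or on a point of $S$.

The $b_k$ are Fourier coefficients of the periodogram

$$(2.1)\qquad I=|Y|^2,\qquad Y=T^{-1/2}\sum_{t\in B}X_te_t.$$

Let $V$ be the space of real trigonometric polynomials with frequencies in $\Lambda$. Let $\Pi$ be the orthogonal projection onto $V$, and $K_s$ its kernel, so $\|K_s\|_2^2=N$.

Since $I$ is feasible and positive almost everywhere, and $1\in V$, the results of [6, Thm. 3.5, Cor. 3.6, Thm. 4.1] apply. They say the following. The function $\int(QI-\log Q)\,ds$ has a unique minimizer $\bar Q$ among $0\le Q\in V$. The extended problem has solutions, and these are exactly the measures

$$(2.2)\qquad\bar\mu=\bar x\,ds+\bar\nu,\qquad\bar x=1/\bar Q,\qquad\bar\nu\ge0,\qquad\operatorname{support}(\bar\nu)\subset\{\bar Q=0\},$$

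which have the prescribed coefficients. Problem $(P)$ has a solution if and only if $\bar\nu=0$. If $0<U\in V$ and $1/U$ is feasible, then $U=\bar Q$. We fix any measurable choice of $\bar\nu$; its total mass does not depend on the choice.

Let $\mathcal Q$ be the set of bounded continuous functions $Q\ge0$ on $\mathbb R^d$ with spectrum in $\Omega$. Define

$$(2.3)\qquad J(Q)=\int_{\mathbb R^d}H(Q(y))\,dy,\qquad H(t)=\frac1t-1+\log t,\qquad H(0)=+\infty,$$

$$(2.4)\qquad\kappa=\inf\{J(Q)\mid Q\in\mathcal Q,\ Q(0)=0\}.$$

For $\gamma\ge0$, let $r_-(\gamma)$ and $r_+(\gamma)$ be the infimum and supremum of $Q(0)$ over $\{Q\in\mathcal Q\mid J(Q)\le\gamma\}$. We shall see that $0<\kappa<\infty$ for $d\ge3$, while $\kappa=\infty$ for $d=2$.

**THEOREM 2.5** (existence). *Under the Standing Assumptions the following hold.*

(i) *If $\beta>1/\kappa$, then with high probability $(P)$ has a solution.*

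(ii) *If $\beta<1/\kappa$, then with high probability $(P)$ has no solution. In fact, for each $\varepsilon>0$, with high probability $\bar\nu$ has at least $N\exp(-(\kappa+\varepsilon)T/N)$ atoms.*

(iii) *If $0<\beta<1/\kappa$, then $\log\bar\nu(S)/\log N\to-\kappa\beta$ in probability.*

**THEOREM 2.6** (convergence). *Under the Standing Assumptions the following hold.*

(i) *For every $\beta$, $\mathbb E\|\bar\mu-f\,ds\|_{TV}\to0$.*

(ii) *We have $\sup|\bar x/f-1|\to0$ in probability if and only if $\beta=\infty$. If $\beta>1/\kappa$, then in probability*
$$\max\bar x/f\to1/r_-(1/\beta),\qquad\min\bar x/f\to1/r_+(1/\beta).$$

(iii) *If $\beta>1/\kappa$ and $T\le N^{1+1/d}$, then for each $s\in S$ the variable $(T/N)^{1/2}(\bar x(s)/f(s)-1)$ is asymptotically standard normal.*

We now collect notation and elementary facts. Divide $S$ into $\lceil n\rceil^d$ congruent cubes, called *cells*, and let $\Gamma$ be the set of their centres. For a function $R$ on $S$ put $R_z(y)=R(z+y/n)$, a function on $S_n=\mathbb R^d/n\mathbb Z^d$. For a measure $\mu$, let $\mu_z$ be the image of $n^d\mu$ under $s\mapsto n(s-z)$. This rescaling takes $V$ to the space $V_n$ of real functions on $S_n$ with spectrum in $\Omega$. Put
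$$\langle y\rangle=1+\operatorname{dist}(y,n\mathbb Z^d),\qquad[R]_\omega=\sup_y\langle y\rangle^{-\omega}|R(y)|.$$

Let $\mathcal S$ be the real Schwartz functions with spectrum in $\Omega$. Their periodizations lie in $V_n$. Fix $\psi\in\mathcal S$ with $0\le\psi\le1$, equal to $1$ only at the origin, and with negative definite Hessian there. The squared Fourier transform of a smooth even probability density on $\Omega/2$ will do.

**LEMMA 2.7.** *Fix $\omega\ge0$ and $p>0$. For $R\in V_n$, each derivative of $R$ satisfies $[\partial^jR]_\omega\le C[R]_\omega$, and*
$$[R]_\omega^p\le C\int_{S_n}|R|^p\langle y\rangle^{-\omega p}\,dy.$$
*There is also a function in $V_n$ lying between $c\langle y\rangle^{-\omega}$ and $C\langle y\rangle^{-\omega}$.*

*Proof.* Write $R=R*\chi$, where $\chi$ is a Schwartz function with $\hat\chi=1$ near $\Omega$. This gives the first bound. It follows that $\langle y\rangle^{-\omega}|R|\ge[R]_\omega/2$ on a ball of fixed radius, which gives the second. For the last claim take $\langle\cdot\rangle^{-\omega}*\psi$. □

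We may suppose that $B$ is centred at the origin, up to rounding. Let $P_B$ be the projection onto the span of $\{e_t\mid t\in B\}$, and let $\mathcal T(R)=P_BRP_B$ on this span. We realize the field by
$$Y=T^{-1/2}P_B(\sigma W),\qquad\sigma=\sqrt f,$$
where $W$ is complex white noise on $S$.

For real bounded $R$, the variable $\int RI$ is distributed as $\sum\lambda_lE_l$. Here the $E_l$ are independent standard exponentials and the $\lambda_l$ are the eigenvalues of $\mathcal T(f)\mathcal T(R)/T$. We have $\|\mathcal T(R)\|\le\|R\|_\infty$ and $\|\mathcal T(R)\|_{HS}^2\le T\|R\|_2^2$. Also $\mathbb EI$ is a Fejér mean of $f$. Hence

$$(2.8)\qquad\operatorname{Var}\int RI\le C\|R\|_2^2/T,\qquad\|\mathbb EI-f\|_\infty\le C/L.$$

**LEMMA 2.9.** (i) *The sets $\{Q\in\mathcal Q\mid J(Q)\le\gamma\}$ are uniformly bounded and compact for locally uniform convergence, and their elements take values in $[r_-(\gamma),r_+(\gamma)]$. The extrema $r_\pm(\gamma)$ are attained and right continuous, $r_\pm(0)=1$, and $r_-(\gamma)>0$ for $\gamma<\kappa$.*

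(ii) *If $Q\in\mathcal Q$ and $J(Q)<\gamma$, there is a $Q_*\in1+\mathcal S$ with $Q_*(0)=Q(0)$, $J(Q_*)<\gamma$, and $Q_*\ge1-\psi(\varepsilon\,\cdot)$ for some $\varepsilon>0$.*

(iii) *We have $\kappa>0$, and $\kappa<\infty$ if and only if $d\ge3$.*

*Proof.* Bernstein's inequality gives $|\nabla Q|\le C\sup Q$. So $Q\ge\frac12\sup Q$ on a ball of fixed radius, and a bound on $J$ bounds $\sup Q$. The Arzelà–Ascoli theorem, Fatou's lemma and translation invariance now give (i), and also $\kappa>0$.

For (ii) take $Q_*(y)=1+\psi(\varepsilon y)\big(Q((1-\varepsilon)y)-1\big)$. Its spectrum lies in $\Omega$ by convexity. Since $H$ is monotone on each side of $1$, we have $J(Q_*)\le(1-\varepsilon)^{-d}J(Q)$.

If $d\ge3$ then $J(1-\psi)<\infty$, because $H(t)\le(t-1)^2/t$. If $d=2$ and $Q(0)=0$, then $Q\le C|y|^2$, so $J(Q)=\infty$. □

## 3. Failure of primal attainment.

The idea is as follows. Each cell carries about $\alpha$ nearly independent values of the periodogram. The chance that the data near a given cell imitate the density $f/Q$ is about $\exp(-\alpha J(Q))$, and there are about $N$ cells. We must show that such an imitation forces $f\bar Q$ to resemble $Q$. We begin with the behaviour at a typical cell. Put $a=3d+2$.

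**LEMMA 3.1.** *We have $\mathbb E\|\bar\mu-f\,ds\|_{TV}\to0$. If $z$ is uniform on $\Gamma$ and independent of the field, then in probability*
$$[f(z)\bar Q_z-1]_a+\int_{S_n}\langle y\rangle^{-a}\,|d\bar\mu_z/f(z)-dy|\to0.$$

*Proof.* We have $\int\bar QI=\int\bar Q\,d\bar\mu=1$. Hölder's inequality gives $\int\bar Q^{1/3}\le(\int I^{-1/2})^{2/3}$. Each $I(s)$ is exponential with mean at least $\min f$, so, using Lemma 2.7,

$$(3.2)\qquad\mathbb E\int\bar Q^{1/3}\le C,\qquad\mathbb E[\bar Q_z]_{a-1}^{1/3}\le C.$$

Let $S'$ be the union of the cells on which $\bar Q+|\nabla\bar Q|/n\le M$, and let $S''$ be its complement. Then $\mathbb E|S''|\le CM^{-1/3}$. After rescaling, functions obeying this bound on a cell form a precompact set. A finite net and (2.8) therefore give $\mathbb E|\int_{S'}\bar Q(I-f)|\to0$.

The polynomial $u_0=\Pi(1/f)$ tends uniformly to $1/f$. Comparing the dual values of $\bar Q$ and $u_0$ gives $\mathbb E\int(\bar QI-1-\log f\bar Q)\le o(1)$. Hence
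$$\mathbb E\int_{S'}(f\bar Q-1-\log f\bar Q)\le o(1)+\mathbb E\int_{S''}(1+\log^+f\bar Q)\le o(1)+CM^{-1/6},$$
by (3.2) and the Cauchy–Schwarz inequality.

As $M$ is arbitrary, $f\bar Q\to1$ in measure on the product of $S$ and the probability space. Since $\mathbb E\bar\mu(S)=\int f$, Scheffé's argument gives the first claim. Averaging it over $z$ handles the integral in the second claim. Finally, $f(z)\bar Q_z\to1$ locally in measure, and (3.2) with Lemma 2.7 upgrades this to convergence in $[\cdot]_a$. □

Call $(Q,\mu)$ a *pair* if $0\le Q\in V_n$ and $\mu=dy/Q+\nu$ is a finite measure on $S_n$, with $\nu\ge0$ supported on the zeros of $Q$. Any two pairs satisfy

$$(3.3)\qquad(Q-Q')(\mu'-\mu)=\frac{(Q-Q')^2}{QQ'}\,dy+Q\nu'+Q'\nu\ge0.$$

A *pattern* is a function $Q_*\in1+\mathcal S$ with a measure $\mu_*=dy/Q_*+\tau\delta_0$, of one of two kinds. Either $Q_*>0$ and $\tau=0$; or $d\ge3$, $\tau>0$, and $Q_*\ge0$ vanishes only at the origin, with positive definite Hessian there. Write $\lambda=\mu_*-dy$. This measure decreases rapidly, and we regard it as a measure on $S_n$ by restriction to $[-n/2,n/2)^d$.

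**LEMMA 3.4.** *Fix a pattern. Suppose two sequences of pairs satisfy, as $n\to\infty$,*

$$(3.5)\qquad[Q-1]_a+\int\langle y\rangle^{-a}|d\mu-dy|\to0,$$

$$(3.6)\qquad\sup\Big\{\Big|\int R\,(d\mu'-d\mu-d\lambda)\Big|\ \Big|\ R\in V_n,\ [R]_{2a}\le1\Big\}\to0.$$

*Then $Q'\to Q_*$ locally uniformly. If $\tau>0$, the restriction of $\nu'$ to the unit ball is eventually a single atom, whose mass tends to $\tau$.*

*Proof.* We first bound $Q'$. Put $\Theta=\int(Q'/Q-2)^+dy<\infty$. Lemma 2.7 and (3.5) give
$$[Q']_{2a}\le C\int(Q'/Q)\langle y\rangle^{-a}dy\le C(1+\Theta).$$
We have $-\lambda\le\phi\,dy$, where $\phi=(1-1/Q_*)^+$ decreases rapidly and $\sup\phi<1$. By (3.5), $\phi Q\le\theta$ for some fixed $\theta<1$ and all large $n$. Apply (3.3), and (3.6) with $R=Q-Q'$:
$$\Theta\le C+\int\phi Q'\,dy+o(1)(1+\Theta)\le C+(\theta+o(1))\Theta.$$
Thus $[Q']_{2a}\le C$. Testing (3.6) on a function comparable to $\langle y\rangle^{-a}$ also gives $\int\langle y\rangle^{-a}d\mu'\le C$.

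Now let $q$ be the periodization of $Q_*-1$, and apply (3.6) to $R=Q+q-Q'$. On $\{|y|>r\}$ we write
$$R(\mu'-\mu-\lambda)=(Q-Q')(\mu'-\mu)+q(\mu'-\mu)-R\lambda.$$
By (3.3) and the bounds just proved, its integral there is at least $-C/r$. On $\{|y|\le r\}$ we have $R=Q_*-Q'+o(1)$ uniformly, and $\mu+\lambda\to\mu_*$ in total variation. Therefore
$$\limsup\int_{|y|\le r}(Q_*-Q')(d\mu'-d\mu_*)\le C/r.$$
The integrand is a nonnegative measure, as in (3.3). So the integral tends to zero for every $r$. The derivatives of $Q'$ are locally bounded, and it follows that $Q'\to Q_*$ locally in $C^2$.

Suppose $\tau>0$. On a fixed ball and for large $n$, we have $Q'\ge c|y-y_n|^2$, where $y_n\to0$ is the minimizer of $Q'$ on that ball. Hence $\nu'$ can charge only $y_n$ there. Since $d\ge3$, we also get $1/Q'\to1/Q_*$ locally in $L_1$. Testing (3.6) on the periodization of $\psi$ now gives $\nu'(\{y_n\})\to\tau$. □

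**THEOREM 3.7.** *Suppose $Q\in\mathcal Q$, $J(Q)<\gamma$, $\gamma\beta<1$, and $\varepsilon>0$. With high probability there is a $z\in\Gamma$ with $|f(z)\bar Q(z)-Q(0)|<\varepsilon$. If $Q(0)=0$, then with high probability $\bar\nu$ has at least $Ne^{-\gamma\alpha}$ atoms of mass at least $c/N$.*

*Proof.* By Lemma 2.9, choose a pattern with $Q_*(0)=Q(0)$ and $J(Q_*)+\tau<\gamma_1<\gamma_2<\gamma$. Let $\mathcal A_z$ be the event that $|f(z)\bar Q(z)-Q(0)|<\varepsilon$ and, if $\tau>0$, that $\bar\nu_z/f(z)$ has an atom of mass at least $\tau/2$ in the unit ball. By Lemma 3.4 there is an $\eta>0$ such that, for large $n$, the corresponding conclusions hold for $(Q',\mu')$ whenever the quantities in (3.5) and (3.6) are at most $\eta$.

*A variance profile.* Mollify $\lambda$ and multiply by a cutoff function. This gives a continuous $h>0$, with $h-1$ compactly supported, such that
$$\Big|\int R\,\big((h-1)dy-d\lambda\big)\Big|\le\tfrac12\eta[R]_{2a}\qquad\text{for }R\in V_n\text{ and large }n,$$
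by Lemma 2.7. The function $H(1/t)=t-1-\log t$ is convex, vanishes at $1$, and has slope less than $1$. So $\int H(1/h)\le J(Q_*)+\tau$. Choose $\rho=(1+2\delta)^{-d}$ so close to $1$ that
$$v:=1+(h-1)/\rho>0,\qquad\rho\int H(1/v)<\gamma_1.$$

*A change of measure.* Take a real smooth $w$, supported in the centred cube of side $1+\delta$, with $\sum_{l\in\mathbb Z^d}w(\cdot+l)^2=1$. Let $\ell=\lfloor L/(1+2\delta)\rfloor$. For $\xi$ in the grid $(\ell^{-1}\mathbb Z/\mathbb Z)^d$ put
$$\varphi_\xi(s)=\ell^{-d/2}\sum_tw(t/\ell)\,e_t(s-\xi).$$
These functions are orthonormal. For every $j$,
$$|\varphi_\xi(s)|\le C_j\ell^{d/2}(1+\ell|s-\xi|)^{-j},\qquad\|P_B(\sigma\varphi_\xi)-\sigma\varphi_\xi\|_\infty\le C_jL^{-j}.$$
The second bound holds because $\sigma$ is smooth and the spectrum of $\varphi_\xi$ is at distance at least $cL$ from the complement of $B$.

The coefficients $\zeta_\xi=\langle W,\varphi_\xi\rangle$ are independent standard complex Gaussians. Given $z\in\Gamma$, put $v_\xi=v(n(\xi-z))$ and
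$$W'=W+\sum_\xi(\sqrt{v_\xi}-1)\zeta_\xi\varphi_\xi.$$
The law $\mathbb P_z$ of $W'$ has density
$$\mathcal L_z=\prod_\xi v_\xi^{-1}\exp\big((1-1/v_\xi)|\zeta_\xi|^2\big).$$
Under $\mathbb P_z$, the variable $\log\mathcal L_z$ has mean $\alpha(\rho\int H(1/v)+o(1))$ and variance $O(\alpha)$. Thus, uniformly in $z$,

$$(3.8)\qquad\mathbb P_z(\mathcal L_z\le e^{\gamma_1\alpha})\to1.$$

Let $Y'$ and $I'$ come from $W'$. The bounds on $\varphi_\xi$ give $\mathbb E|(Y'-Y)_z(y)|^2\le C_j\langle y\rangle^{-j}$ for every $j$. Hence $\mathbb E\int\langle y\rangle^{2a+1}|(I'-I)_z|\,dy\le C$. Also
$$\mathbb E(I'-I)=T^{-1}\sum_\xi(v_\xi-1)|P_B(\sigma\varphi_\xi)|^2.$$
Let $R$ be continuous with compact support. By Riemann sums, $\int R\,(I'-I)_z\,dy/f(z)$ has mean tending to $\rho\int R(v-1)=\int R(h-1)$. Its variance is $O(1/\alpha)$, as in (2.8).

The set $\{R\in V_n\mid[R]_{2a}\le1\}$ is equicontinuous on each ball. So, for the extended solutions arising from $W$ and $W'$, rescaled at $z$ and normalized by $f(z)$, the quantity in (3.6) is at most $\eta$ with high probability, uniformly in $z$. Lemma 3.1 controls (3.5) on average. We conclude that

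$$(3.9)\qquad|\Gamma|^{-1}\sum_{z\in\Gamma}\mathbb P_z(\mathcal A_z^c)\to0.$$

*Removing the change of measure.* Choose at least $cN$ points of $\Gamma$, so far apart that the $\mathcal L_z$ involve disjoint sets of coefficients and the balls of radius $1/n$ about them are disjoint. Divide them into groups of size $N_0=\lceil e^{\gamma_2\alpha}\rceil=o(N)$, discarding the remainder. For one group put
$$F=N_0^{-1}\sum_z\mathcal L_z\mathbf 1\{\mathcal L_z\le e^{\gamma_1\alpha}\}.$$
Then $\mathbb EF\to1$ by (3.8), and $\operatorname{Var}F\le e^{\gamma_1\alpha}/N_0\to0$ by independence. If $\mathcal N$ is the event that no $\mathcal A_z$ in the group occurs, then
$$\mathbb P(\mathcal N)\le\mathbb E|F-1|+\mathbb E(F\mathbf 1_{\mathcal N})\le o(1)+N_0^{-1}\sum_z\mathbb P_z(\mathcal A_z^c).$$
By (3.9) the average of this bound over the groups tends to zero. With high probability, therefore, at least half of the groups contain a $z$ for which $\mathcal A_z$ occurs. There are at least $cNe^{-\gamma_2\alpha}$ groups, and the result follows. □

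## 4. A regularized problem.

To prove existence we must control every cell, not just most cells. In this section we assume $\beta>0$, so $\alpha\ge c\log N$.

Fix $0<t_-\le\frac12$ and $t_+>1$. Let $g:\mathbb R\to\mathbb R$ be smooth and convex, affine outside a compact set, with $g'\le-c$, and with
$$g(t)=1/t\qquad\text{on }[\,t_-/\max f,\ t_+/\min f\,].$$
By strong monotonicity there is a unique $U\in V$ with

$$(4.1)\qquad\Pi g(U)=\Pi I,$$

and it depends smoothly on $\Pi I$. If $t_-\le fU\le t_+$ on $S$, then $U=\bar Q$ and $(P)$ has a solution. Write $u=\mathbb EU$.

Put $m=d+1$ and choose a coordinate direction. Let $Y_h,I_h,U_h$ be obtained by translating $\sigma$ through $h$ in that direction while keeping $W$ fixed. A superscript $(j)$ denotes the $j$th derivative in $h$ at $h=0$. Translations preserve the law of $W$ and commute with $P_B$ and $\Pi$. Hence $\mathbb EU_h$ is a translate of $u$, and

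$$(4.2)\qquad\mathbb EU^{(j)}=\partial^ju.$$

The bounds below justify differentiating under the expectation. Define $Z\ge1$ by
$$Z^2=1+\max\,\sup_{z\in S}\int_{S_n}\langle y\rangle^{-d-1}|Y^{(j)}_z(y)|^2dy,$$
where the maximum is over $0\le j\le m$ and all coordinate directions.

Let $D$ denote the derivative with respect to $W$, in the real Hilbert space $L_2(S;\mathbb C)$. All our variables depend on finitely many Gaussian coordinates. We use the Gaussian Poincaré inequality [17]:

$$(4.3)\qquad(\mathbb E|F-\mathbb EF|^p)^{1/p}\le C\sqrt p\,(\mathbb E|DF|^p)^{1/p}\qquad\text{for }p\ge2.$$

**LEMMA 4.4.** *We have $\mathbb P(Z^2>x)\le e^{-\alpha x/C}$ for $x\ge C$. For $0\le j\le m$,*
$$\|\Pi I^{(j)}\|_2\le CZ^2,\qquad\|D\Pi I^{(j)}\|\le CT^{-1/2}Z.$$

*Proof.* Each integral defining $Z$ is a sum $\sum\lambda_lE_l$ with $0\le\lambda_l\le C/\alpha$ and $\sum\lambda_l\le C$. Its value changes by a bounded factor as $z$ moves within a cell. Chernoff's bound and a union bound over $\Gamma$ give the first claim.

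For $R\in V$, Lemma 2.7 gives $R(s)^2\le C\int R_s(y)^2\langle y\rangle^{-d-1}dy$. By Fubini's theorem, $\|RY^{(j)}\|_2\le CZ\|R\|_2$. Also $\|DY^{(j)}\|\le CT^{-1/2}$. Expanding $I^{(j)}$ by Leibniz's rule gives the other claims. □

The operator $G=(\Pi g'(U)\Pi)^{-1}$ on $V$ has norm at most $C$, and $DU=G\,D\Pi I$. Therefore

$$(4.5)\qquad\|DU\|\le CT^{-1/2}Z,\qquad\mathbb E|U(s)-u(s)|^p\le C_p\alpha^{-p/2}.$$

The fluctuations of $U$ are thus small at every point. The same cannot be read off for its bias, because $\Pi$ is not uniformly bounded on $L_\infty$. We get around this by showing that the bias is smooth.

**THEOREM 4.6.** *If $\beta>0$, then $\|u-1/f\|_\infty\le C(\alpha^{-1}+n^{-1})^{(d+2)/(2d+2)}$.*

*Proof.* Write $w=u-1/f$. By (4.5), $\mathbb Eg(U)=g(u)+O(1/\alpha)$ uniformly. Take expectations in (4.1) and compare $u$ with $\Pi(1/f)$. Strong monotonicity, (2.8), and $g(1/f)=f$ give

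$$(4.7)\qquad\|w\|_2\le C(\alpha^{-1}+n^{-1}).$$

For $1\le j\le m$ put $p_j=2m/j$, and let
$$A=1+\max_{1\le j<m}\|U^{(j)}\|_{p_j}^{1/j}.$$
Differentiating (4.1) gives
$$U^{(j)}=G\Pi\Big(I^{(j)}-\sum c_{j_1\dots j_r}\,g^{(r)}(U)\,U^{(j_1)}\cdots U^{(j_r)}\Big),$$
where $g^{(r)}$ is the ordinary derivative, $r\ge2$, and the positive integers $j_1,\dots,j_r$ have sum $j$. Since $\|R\|_\infty\le\sqrt N\|R\|_2$ on $V$, induction gives the crude bound $A\le(CNZ)^C$. Hölder's inequality gives $\|U^{(m)}\|_2\le C(Z^2+A^m)$. By (4.2),

$$(4.8)\qquad\|\partial^mw\|_2^2\le C\,\mathbb EA^{2m}.$$

To estimate $A$ we use the normalized Schatten norms $|M|_p=(N^{-1}\operatorname{tr}(MM^*)^{p/2})^{1/p}$ of operators with values in $V$. They increase with $p$ and satisfy Hölder's inequality. For real $\phi$ and $p\ge2$,

$$(4.9)\qquad|\Pi\phi\Pi|_p\le\|\phi\|_p,\qquad\int_S\|M^*K_s\|^p\,ds\le N^{p/2}|M|_p^p.$$

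Both follow from Jensen's inequality. The first uses that the squares of an orthonormal basis of $V$ sum to $N$. The second uses that $\int K_s\otimes K_s\,ds$ is the identity.

For $1\le l<m$, the $l$th $h$-derivative of $g'(U_h)$ has $L_{p_l}$ norm at most $CA^l$. Differentiating the inverse and using (4.9), we get $|G^{(l)}|_{p_l}\le CA^l$. Now
$$DU^{(j)}=\sum_{l=0}^j\binom jl G^{(l)}\,D\Pi I^{(j-l)},$$
so $|DU^{(j)}|_{p_j}\le CT^{-1/2}ZA^j$ for $1\le j<m$. Apply (4.3) at each $s$, integrate, and use (4.2) and (4.9):
$$\mathbb E\|U^{(j)}-\partial^ju\|_{p_j}^{p_j}\le C\alpha^{-p_j/2}\,\mathbb E(Z^{p_j}A^{2m})=o(1)\,\mathbb EA^{2m}.$$
For the last step, split according to whether $Z^2\le\alpha^{1/2}$. The complementary event contributes at most $N^C\exp(-\alpha^{3/2}/C)\to0$, by the crude bound and Lemma 4.4.

The Gagliardo–Nirenberg inequality for periodic functions (see [12, §12]), applied along lines, states that
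$$\|\partial^jw\|_{p_j}^{p_j}\le C\|w\|_\infty^{p_j-2}\|\partial^mw\|_2^2.$$
Combining this with the previous estimate and (4.8) gives
$$\mathbb EA^{2m}\le C+\Big(o(1)+C\max_{1\le j<m}\|w\|_\infty^{p_j-2}\Big)\mathbb EA^{2m}.$$
All the exponents $p_j-2$ are positive. So there is a $\delta>0$ such that, for large $n$, $\|w\|_\infty\le\delta$ implies $\mathbb EA^{2m}\le C$. By (4.8), applied in each direction, it then implies $\|w\|_{H^m}\le C$. Sobolev interpolation and (4.7) yield

$$(4.10)\qquad\|w\|_\infty\le\delta\quad\Longrightarrow\quad\|w\|_\infty\le C\|w\|_2^{1-d/2m}\le C(\alpha^{-1}+n^{-1})^{(d+2)/(2d+2)}.$$

All of this holds uniformly, with the same $g$, for the densities $f_\theta=(1-\theta)f(0)+\theta f$, $0\le\theta\le1$. For fixed $n$ the norm $\|w\|_\infty$ is continuous in $\theta$. At $\theta=0$ the function $w$ is constant, by translation invariance, and is therefore small by (4.7). For large $n$, (4.10) prevents $\|w\|_\infty$ from ever reaching $\delta$. Hence (4.10) applies at $\theta=1$. □

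**COROLLARY 4.11.** *If $\beta>0$, there is a $C_0$ such that, for every fixed $r$, the following event $\mathcal E_r$ has high probability:*
$$Z\le C_0,\qquad\|U\|_\infty\le C_0,\qquad\int_{|y|\le r}(f(z)U_z-1)^2dy\le C_0\quad\text{for all }z\in\Gamma.$$

*Proof.* Let $F$ be the $L_2$ norm of $(U-u)_z$ on $\{|y|\le r\}$. By (4.5), $\mathbb EF\to0$ and $|DF|\le C\alpha^{-1/2}Z$, where $C$ is independent of $r$. Take $p=2\log N$ in (4.3). Lemma 4.4 gives $(\mathbb EZ^p)^{1/p}\le C$, so Markov's inequality gives $\mathbb P(F>C')\le N^{-2}$ for a $C'$ independent of $r$. A union bound and Theorem 4.6 give the third assertion. The second follows from the case $r=\sqrt d$ and Lemma 2.7, and the first from Lemma 4.4. □

## 5. Primal attainment.

We keep the assumptions of §4. Call $P$ *admissible* if it is real and square integrable, has spectrum in $\Omega$, and satisfies $\inf P>-1$. For admissible $P\in\mathcal S$ define
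$$\Phi_z(P)=\int_{\mathbb R^d}\Big(\log(1+P)-P\,g(U_z)/f(z)\Big)dy.$$

**LEMMA 5.1.** *For fixed admissible $P\in\mathcal S$ and $\gamma>0$, we have $\mathbb P(\Phi_z(P)>\gamma)\le e^{-(\gamma-o(1))\alpha}$, uniformly in $z$.*

*Proof.* Translate so that $z=0$, and put $f_1=f/f(0)$. Let $R(s)=\sum_{l\in\mathbb Z^d}P(n(s+l))$, which lies in $V$. By (4.1), $\int P\,g(U_0)\,dy=n^d\int RI\,ds$, where $U_0$ denotes the rescaling of $U$ at $z=0$. Moreover,
$$\mathbb E\exp\Big(-T\int RI/f(0)\Big)=\det\big(1+\mathcal T(f_1)\mathcal T(R)\big)^{-1},$$
provided the eigenvalues of the last operator are positive. By Markov's inequality it suffices to check this positivity and to show that the logarithm of the determinant is at least $\alpha(\int\log(1+P)-o(1))$.

Put $\Delta=\mathcal T(f_1-1)\mathcal T(R)$. We have $f_1-1=\sum_k\hat f_1(k)(e_k-1)$ and
$$\mathcal T(e_k-1)\mathcal T(R)=\mathcal T((e_k-1)R)-P_Be_k(1-P_B)RP_B.$$
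The first term has norm $O(|k|/n)$. In the second, only frequencies lying in $O(|k|)$ hyperplanes $\{t_i=\text{const}\}$ survive after multiplication by $R$. Multiplication by $R$, followed by projection onto one such hyperplane, has norm at most $\sup(\int R^2ds_i)^{1/2}=O(n^{-1/2})$. Hence $\|\Delta\|\to0$.

Let $k_s$ be the kernel of $P_B$, normalized to have unit length. Then $\mathcal T(R)=T\int R(s)\,k_s\otimes k_s\,ds$. So the trace norm of $\Delta$ is at most
$$T\int|R(s)|\,\|(f_1-1)k_s\|_2\,ds=o(\alpha).$$

For $0\le\theta\le1$, the operators $1+\mathcal T(R)+\theta\Delta$ have uniformly bounded inverses. Their eigenvalues are real, because $\mathcal T(1-\theta+\theta f_1)$ is positive definite, and so they remain positive. The logarithm of the determinant changes by $o(\alpha)$ between $\theta=0$ and $\theta=1$. Finally, Jensen's inequality in an eigenbasis gives
$$\log\det\mathcal T(1+R)\ge T\int\log(1+R)\,ds=\alpha\Big(\int\log(1+P)\,dy+o(1)\Big).\qquad\square$$

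**LEMMA 5.2.** *For each $\gamma>0$ there is an $M(\gamma)$, depending only on $\gamma$ and $\Omega$, with the following property. Suppose $t_+>r_+(\gamma)$ and $\varepsilon>0$. Then there is an $r$ such that, for each $z\in\Gamma$, outside an event of probability at most $e^{-(\gamma-o(1))\alpha}$ (uniformly in $z$), the event $\mathcal E_r$ implies:*

(i) *$fU\le M(\gamma)+\varepsilon$ on the cell of $z$;*

(ii) *if also $t_-<r_-(\gamma)$, then $r_-(\gamma)-\varepsilon\le fU\le r_+(\gamma)+\varepsilon$ on that cell.*

*Proof.* Choose admissible $P_1,P_2,\ldots\in\mathcal S$ which are $L_2$-dense among all admissible functions. This is possible since $\|P\|_\infty\le\|P\|_2$ for spectra in $\Omega$. By Lemma 5.1, it suffices to find an $r$ such that, for large $n$, the event $\mathcal E_r$ and the inequalities $\Phi_z(P_l)\le\gamma$ for $l\le r$ imply (i) and (ii).

Suppose there is none, and take counterexamples with $r,n\to\infty$. Along a subsequence, $f(z)\to f_0$ and $f(z)U_z\to1+q$ locally uniformly. Here $q$ is bounded and square integrable, with spectrum in $\Omega$. The function $g_0(t)=g(t/f_0)/f_0$ is convex, decreasing and Lipschitz, and equals $1/t$ on $[t_-,t_+]$. Passing to the limit gives

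$$(5.3)\qquad\int\big(\log(1+P)-P\big)+\int P\big(1-g_0(1+q)\big)\le\gamma$$

for each $P=P_l$. By continuity, (5.3) holds for every admissible $P$.

Let $\theta$ be the largest number in $(0,1]$ for which $1+\theta q$ takes values in $[t_-,t_+]$. For $P=\theta q$, inequality (5.3) reads

$$(5.4)\qquad J(1+P)+\int P\big(g_0(1+P)-g_0(1+q)\big)\le\gamma.$$

The second integrand is nonnegative because $g_0$ decreases. So $1+P$ takes values in $[r_-(\gamma),r_+(\gamma)]$. Under the hypothesis of (ii) this forces $\theta=1$, and thus $r_-(\gamma)\le1+q\le r_+(\gamma)$.

In general, $\theta<1$ forces $\inf P=t_--1\le-\frac12$. By Bernstein's inequality, $P\le-\frac14$ on a ball whose radius depends only on $\gamma$ and $\Omega$. Since $g_0'\le-1$ on $(-\infty,1]$, the second integrand in (5.4) is at least $(1/\theta-1)/16$ on that ball. This bounds $1/\theta$, and hence $\sup(1+q)$, in terms of $\gamma$ and $\Omega$ alone. Taking $M(\gamma)$ to be the latter bound, we contradict the choice of the counterexamples. □

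*Proof of Theorem* 2.5. (i) Choose $1/\beta<\gamma<\kappa$. By Lemma 2.9 we may take $t_-<r_-(\gamma)$ and $t_+>r_+(\gamma)$. Since $|\Gamma|e^{-(\gamma-o(1))\alpha}\to0$, Corollary 4.11 and Lemma 5.2 show that, for each $\varepsilon>0$, with high probability

$$(5.5)\qquad r_-(\gamma)-\varepsilon\le fU\le r_+(\gamma)+\varepsilon\quad\text{on }S.$$

For small $\varepsilon$ this gives $g(U)=1/U$. So $U=\bar Q$, and $1/U$ solves $(P)$.

(ii) Apply Theorem 3.7 with $Q(0)=0$ and $\gamma$ slightly larger than $\kappa$.

(iii) The same application gives $\bar\nu(S)\ge ce^{-\gamma\alpha}$ with high probability, for every $\gamma>\kappa$. For the upper bound, choose $\gamma<\kappa$ and $\gamma'>1/\beta$. Take $t_-<r_-(\gamma)$ and $t_+>\max\{r_+(\gamma'),M(\gamma')+1\}$.

Lemma 5.2(i), applied with $\gamma'$, shows that with high probability $fU\le t_+$ everywhere, so $g(U)>0$. Let $S'$ be the union of the cells on which $fU<t_-$ somewhere. Lemma 5.2(ii) and Markov's inequality give $|S'|\le e^{-(\gamma-\varepsilon)\alpha}$ with high probability, for each $\varepsilon>0$. On $\mathcal E_r$, every cell has $\bar\mu$-mass at most $C/N$. To see this, integrate the last function of Lemma 2.7, with $\omega=d+1$, against $\bar\mu$ and against $I$. Hence $\bar\mu(S')\le C|S'|$.

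Since $U-\bar Q\in V$,
$$\int(U-\bar Q)\big(d\bar\mu-g(U)\,ds\big)=0.$$
Off $S'$ the integrand is at least $c\,d\bar\nu$, as in (3.3). On $S'$ it is at least $-C(d\bar\mu+ds)$, because $U$ is bounded, $\bar Q\,d\bar\mu=ds$, and $\bar Qg(U)\ge0$. Thus $\bar\nu(S)\le C|S'|$. Since $\alpha\sim\beta\log N$, the result follows. □

*Proof of Theorem* 2.6. Part (i) is contained in Lemma 3.1.

(ii) Suppose $\beta>1/\kappa$. Letting $\gamma\downarrow1/\beta$ in (5.5) shows that the range of $f\bar Q$ is asymptotically contained in $[r_-(1/\beta),r_+(1/\beta)]$. This settles the case $\beta=\infty$.

If $\beta<\infty$, let $Q$ attain one of the two extrema. For $0<\theta<1$ we have $J(1+\theta(Q-1))<1/\beta$. So Theorem 3.7 shows that the extremum is approached. For any finite $\beta$, Theorem 3.7 applied to $1+\theta\psi$, with $\theta>0$ small, rules out uniform convergence.

(iii) With high probability $\bar x=1/U$. Since $\alpha\le Cn$, Theorem 4.6 gives $u(s)-1/f(s)=o(\alpha^{-1/2})$. Put $F=U(s)+f(s)^{-2}(\Pi I)(s)$. We have $g'(1/f(s))=-f(s)^2$ and
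$$(G+f(s)^{-2})K_s=f(s)^{-2}\,G\Pi\big((f(s)^2+g'(U))K_s\big).$$
Therefore $|DF|\le CT^{-1/2}Z\,\|(U-1/f(s))K_s\|_2$. The functions $K_s^2/N$ form an approximate identity, since $|\Lambda\cap(\Lambda+k)|/N\to1$ for each $k$. By (4.3), (4.5) and Theorem 4.6, it follows that $\operatorname{Var}F=o(1/\alpha)$.

It remains to consider $(\Pi I)(s)=\int K_sI=\sum\lambda_lE_l$, for which $\max|\lambda_l|\le C/\alpha$. For all but $o(T)$ points $t\in B$, the spectrum of $K_se_t$ lies in $B$. Hence
$$\|\mathcal T(K_s)\|_{HS}^2\sim TN,\qquad\|\mathcal T(f-f(s))\mathcal T(K_s)\|_{HS}^2=o(TN),$$
and so $\sum\lambda_l^2\sim f(s)^2/\alpha$. By Lyapunov's theorem, $\alpha^{1/2}(f(s)U(s)-1)$ is asymptotically standard normal. Taking reciprocals completes the proof. □

## 6. The constant, and an example.

We do not know $\kappa$ in closed form, but it can be bounded explicitly. Write $s_j=\int_{\mathbb R}(\sin\pi y/\pi y)^j\,dy$.

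**THEOREM 6.1.** *For $d\ge3$ and every $\Omega$, we have $\kappa\ge\frac12-\frac23(\frac34)^{d/2}$. For the cube $\Omega=[-\frac12,\frac12]^d$,*
$$\kappa\le\sum_{j\ge2}(1-1/j)\,s_j^d.$$
*In particular, for the cube, $\kappa\to\frac12$ as $d\to\infty$.*

*Proof.* Suppose $Q\in\mathcal Q$, $J(Q)<\infty$ and $Q(0)=0$. Then $Q-1$ is square integrable, with norm at least $1$. Put $q=(Q-1)/\|Q-1\|_2$, so that $J(Q)\ge J(1+q)$. Differentiation shows that $H(1+t)\ge t^2/2-2t^3/3$ for $t>-1$. The sharp Hausdorff–Young inequality [3] gives
$$\|q\|_3\le(3/4)^{d/6}\|\hat q\|_{3/2}\le(3/4)^{d/6}.$$
This proves the lower bound.

For the cube take $Q=1-\prod_i(\sin\pi y_i/\pi y_i)$, and expand $H(1-t)=\sum_{j\ge2}(1-1/j)t^j$. Ball's inequality $\int|\sin\pi y/\pi y|^jdy\le\sqrt{2/j}$ [2] justifies termwise integration. It also justifies the passage to the limit in $d$, where only the term with $s_2=1$ survives. □

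**Example.** Take white noise, and let the lags fill a cube. For $d=3$ the series in Theorem 6.1 is numerically about $3.2$. So the maximum entropy estimate of a perfectly flat spectrum asymptotically fails to exist when $N\ll T\le0.3\,N\log N$, although the extended solution converges in total variation. In high dimension the threshold is close to $2N\log N$.

Three cases are not covered by this paper: the critical case $\beta=1/\kappa$, bounded $T/N$, and real-valued fields. For a real field the driving noise is symmetric under $s\mapsto-s$, so the identity (4.2) is no longer available.
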